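# The Sharp Contraction Factor of One-Directional Nonlinear Multigrid Cycles in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear Gauss–Seidel multigrid is considered for uniformly elliptic convex integral functionals, discretized by linear elements on $J$ nested Kuhn triangulations of the unit cube in $\mathbb R^d$. A cycle visits each level once, from coarse to fine or from fine to coarse. For $d\ge3$ and integrands whose Hessian is within $\varepsilon\le 1/2$ of the identity, the worst energy contraction factor $\rho$ of one cycle satisfies $1-\rho\asymp(1+\varepsilon\log J)^{-2}$, for every order of the nodes within the levels. The lower bound is attained by one smooth integrand that depends only on the gradient. The load and the initial value vary with $J$. For the coloured coarse-to-fine cycle, we also show that no fixed number of cycles reduces the error by a fixed factor uniformly in the mesh size and the data.

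## 1 Introduction

Multigrid methods for convex minimization are usually analysed as subspace correction methods. For the Poisson equation this gives a contraction factor independent of the number $J$ of levels, see [11]. Tai and Xu [9], see also [10], extended the analysis to nonlinear functionals. For a Lipschitz continuous and strongly monotone differential, the multigrid bound in [9] is $C^*/(1+C^*)$ with $C^*$ of order $J$. The factor $J$ comes from a stability estimate that is not sharp in $H^1$, so one may expect that it can be removed. We show that it can be replaced by $(\log J)^2$ and, in dimension $d\ge3$, by nothing of smaller order.

Uniform rates have been proved under a nonlinear strengthened Cauchy–Schwarz assumption, see Chen, Hu and Wise [3]. For linear problems without such an assumption, a logarithmic loss appears in Oswald [6] and Griebel and Oswald [4]. Oswald showed that the loss occurs for specially constructed matrices. Park [8] recently found the sharp contraction factor for a quadratic functional plus a convex term, and proved matching mesh-dependent bounds for multigrid methods for variational inequalities. The deterioration in those bounds is caused by the constraint.

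Our example differs from these in several ways. It is an unconstrained scalar equation $-\nabla\cdot(\nabla\Phi(\nabla u))=f$ on the standard meshes. The integrand $\Phi$ is smooth, is the same for all $J$, and has Hessian as close to the identity as we wish. The one-cycle bound holds for both directions and for every order of the nodes within a level. For the coloured coarse-to-fine cycle of [9], the slow phase can be made to last any prescribed number of cycles once $J$ is large. We know of no earlier example of nonuniform convergence for this class of problems.

The idea is to let the gradient of the iterate perform a random walk as the cycle passes through the levels. For $d\ge3$ the range of the walk is thin, and a function with bounded Hessian can oscillate along it on about $\log J$ scales at once. The resulting flux cancels a large residual on each level just when that level is relaxed. Building test functions from bumps on many scales goes back to the matching lower bound of Ajtai, Komlós and Tusnády [1]. Realizing a martingale by periodic functions of widely separated frequencies is also a known device, see Bourgain [2].

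## 2 The optimization problem and the multigrid method

Let $\Omega=(0,1)^d$ and $h_j=2^{-j}$. The hyperplanes $x_i\in h_j\mathbb Z$ and $x_i-x_l\in h_j\mathbb Z$ ($i\ne l$) cut $\Omega$ into the Kuhn triangulation $\mathcal T_j$. These triangulations are nested. Let $\mathcal M_j\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on $\mathcal T_j$, and let $\phi_j^z$ be the hat function at the node $h_jz$, $z\in\mathbb Z^d$. For $J\ge2$ put
$$V=\mathcal M_J,\qquad (v,w)_V=\int_\Omega\nabla v\cdot\nabla w\,dx,\qquad \|v\|^2=(v,v)_V .$$
Given $f\in V'$, consider
$$\min_{v\in V}F(v),\qquad F(v)=\int_\Omega\Phi(x,\nabla v)\,dx-\langle f,v\rangle. \tag{1}$$

**Algorithm 2.1** *[A one-directional multigrid cycle].*

1. *Choose $u^0\in V$ and an order of the interior nodes on each level. Choose the upward direction $j=1,\dots,J$ or the downward direction $j=J,\dots,1$.*
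2. *Start from $w=u^n$ and visit the levels in this direction. On level $j$, for each node in turn, replace $w$ by the minimizer of $F$ on $w+\operatorname{span}(\phi_j^z)$.*
3. *Call the result $u^{n+1}$ and repeat step 2.*

For $\nu\in\{0,1\}^d$, let $V_j^\nu$ be the span of the interior $\phi_j^z$ with $z\equiv\nu \pmod 2$. We call $\nu$ a colour. Hat functions of one colour have nonoverlapping supports. The *coloured cycle* is the upward cycle in which each level is visited colour by colour, in a fixed order of the colours. It minimizes successively over the spaces $V_j^\nu$, so it is Algorithm 2.2 of [9] for the decomposition (52) of that paper.

## 3 The rate of convergence of the algorithm

Throughout, $c$ and $C$ denote positive constants that depend only on $d$.

### 3.1 Assumptions on $F$

We assume that
$$\Phi(x,\xi)=\tfrac12|\xi|^2+\Psi(x,\xi),\qquad |D_\xi^2\Psi|\le\varepsilon<1, \tag{2}$$
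in the spectral norm. Here $\Psi$ is measurable in $x$ and $C^2$ in $\xi$, and $\Psi(\cdot,0)$ and $\nabla_\xi\Psi(\cdot,0)$ are bounded. Any uniform two-sided ellipticity bound takes this form after $F$ is multiplied by a constant.

The differential $F'$ is strongly monotone with constant $K=1-\varepsilon$ and Lipschitz continuous with constant $L=1+\varepsilon$. Let $u$ solve (1) and put $d_n=F(u^n)-F(u)$. Then
$$\frac1{2L}\|F'(u^n)\|_{V'}^2\le d_n\le\frac1{2K}\|F'(u^n)\|_{V'}^2. \tag{3}$$

### 3.2 Properties of the space decomposition

For $v=\sum_zv_z\phi_j^z\in\mathcal M_j$, put $[v]_j^2=\sum_z\|v_z\phi_j^z\|^2$. Thus $[v]_j=\|v\|$ on each $V_j^\nu$, and $[v]_j\asymp h_j^{-1}\|v\|_{L^2}$. We use two classical facts about the Dirichlet form, see [7], [11]. First, every $v\in V$ has a decomposition
$$v=\sum_{j=1}^Jv_j,\qquad v_j\in\mathcal M_j,\qquad \sum_j[v_j]_j^2\le C\|v\|^2. \tag{4}$$
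Second,
$$|(v,w)_V|\le C\,2^{-|j-l|/2}[v]_j[w]_l,\qquad v\in\mathcal M_j,\ w\in\mathcal M_l. \tag{5}$$
In particular, $\|\sum_jv_j\|^2\le C\sum_j[v_j]_j^2$ for any $v_j\in\mathcal M_j$.

**Lemma 3.1** *In the cycle from $u^n$ to $u^{n+1}$, let $e_j$ be the sum of the corrections on level $j$, and let $\mathcal E^2=\sum_j[e_j]_j^2$. Let $w$ be the iterate just before or just after level $j$. Then*
$$\frac K2\mathcal E^2\le d_n-d_{n+1}\le\frac L2\mathcal E^2, \tag{6}$$
$$|\langle F'(w),v\rangle|\le C[e_j]_j[v]_j,\qquad v\in\mathcal M_j. \tag{7}$$

**Proof.** Just after node $z$ is relaxed, $F'$ annihilates $\phi_j^z$. The energy decrease in this step therefore lies between $K/2$ and $L/2$ times the squared norm of the correction. This gives (6). On the support of $\phi_j^z$, the same iterate differs from $w$ only by level-$j$ corrections at $z$ and its neighbours. The Lipschitz continuity of $\nabla_\xi\Phi$ and the Cauchy–Schwarz inequality give (7). □

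### 3.3 The upper bound

The next theorem is included to show that our lower bound is exact. Its proof adapts the dyadic splitting of a triangular sum that is used for linear problems in [4], [6].

**Theorem 3.2** *Assume (2). For every $d\ge1$, $f$ and $u^0$, Algorithm 2.1 satisfies*
$$d_{n+1}\le\frac{C^*}{1+C^*}\,d_n,\quad n\ge0,\qquad C^*=C\,\frac{(1+\varepsilon\log J)^2}{(1-\varepsilon)^2}.$$

**Proof.** We treat the upward cycle. The other case follows by reversing the indices. Put $w_j=u^n+e_1+\dots+e_j$ and $G(v)=\int_\Omega\Psi(x,\nabla v)\,dx$. For $v$ decomposed as in (4),
$$\langle F'(u^{n+1}),v\rangle=\sum_j\langle F'(w_j),v_j\rangle+\sum_{j<l}(e_l,v_j)_V+\sum_{j<l}\langle G'(w_l)-G'(w_{l-1}),v_j\rangle .$$
By (7) and (5), the first two sums are bounded by $C\mathcal E\|v\|$.

For each pair $j<l$, exactly one dyadic interval $\mathcal I$ of indices has $j$ in its left half $\mathcal I^-$ and $l$ in its right half $\mathcal I^+$. The sum over $l\in\mathcal I^+$ telescopes. Since $G'$ has Lipschitz constant $\varepsilon$, the pairs belonging to $\mathcal I$ contribute at most
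$$\varepsilon\Big\|\sum_{l\in\mathcal I^+}e_l\Big\|\,\Big\|\sum_{j\in\mathcal I^-}v_j\Big\|\le C\varepsilon\Big(\sum_{l\in\mathcal I}[e_l]_l^2\Big)^{1/2}\Big(\sum_{j\in\mathcal I}[v_j]_j^2\Big)^{1/2}.$$
The intervals of one length together contribute at most $C\varepsilon\mathcal E\|v\|$, and there are $\lceil\log_2J\rceil$ lengths. Hence $\|F'(u^{n+1})\|_{V'}\le C(1+\varepsilon\log J)\mathcal E$. Now use (3) and (6). □

### 3.4 The lower bounds

Our main result is the following.

**Theorem 3.3** *Let $d\ge3$ and $0<\varepsilon\le1/2$. There is a function $\Phi\in C^\infty(\mathbb R^d)$, independent of $x$ and $J$, with $|D^2\Phi-\mathrm{Id}|\le\varepsilon$, such that the following hold for every $J\ge2$.*

1. *For either direction and any order of the nodes, there are $f$ and $u^0$ with $d_0>0$ and*
$$d_1\ge\Big(1-\frac{C}{(\varepsilon\log J)^2}\Big)d_0. \tag{8}$$
2. *For the coloured cycle and any $n\ge1$, there are $f$ and $u^0$ with $d_0>0$ and*
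$$d_n\ge\Big(1-\frac{(C/\varepsilon)^{4n+4}}{(\log J)^2}\Big)d_0. \tag{9}$$

By enlarging $C$, both statements become trivial for bounded $J$. In §4 and §5 we therefore assume that $J$ exceeds a constant depending on $d$.

## 4 Random walks in the multilevel decomposition

### 4.1 Removing the dependence on $x$

Call $\Psi$ *simple* if it is independent of $x$ on each simplex of $\mathcal T_J$, belongs to $C_c^\infty$ as a function of $\xi$, and vanishes on the simplices that have a vertex on $\partial\Omega$.

**Lemma 4.1** *It suffices to prove (8) and (9) with simple $\Psi$ satisfying (2), which may depend on $J$, $n$ and the ordering.*

**Proof.** There are countably many examples to combine. We treat them one after another. For the current example $(\Psi,f,u^0)$, choose $R$ larger than the radii of the supports of all $\Psi(x,\cdot)$. Let $R$ also exceed the gradients of $u$ and of the finitely many iterates involved, including those inside a cycle. Ignore the simplices with no interior vertex, on which every $v\in V$ vanishes.

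A generic $b\in V$ has nonzero gradient on each remaining simplex. It also satisfies $\nabla b|_T\ne\nabla b|_{T'}$ whenever $T\ne T'$ and all vertices of $T$ are interior, because $T$ then has an interior vertex outside $T'$. Multiply $b$ by a large number. The balls of radius $R$ about the distinct values $\nabla b|_T$ become disjoint, and they can be placed as far beyond the balls of earlier examples as we wish. Define
$$\Phi(\xi)=\tfrac12|\xi|^2+\Psi|_T(\xi-\nabla b|_T)$$
on the ball about $\nabla b|_T$. This is consistent, since $\Psi$ vanishes on simplices that share a ball. Outside the balls of all examples put $\Phi(\xi)=\frac12|\xi|^2$. We may take the balls to tend to infinity, so $\Phi$ is smooth and has the required Hessian.

With the load $f+(b,\cdot)_V$, the new functional at $b+v$ equals the old one at $v$, up to a constant, whenever $\|\nabla v\|_\infty<R$. Minimizers on lines and on $V$ are determined by first order conditions. The iterates starting from $b+u^0$ and the solution are thus translated by $b$, and $d_0,\dots,d_n$ are unchanged. □

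### 4.2 Independent variables from separated levels

Let $\mathcal S$ be the finite set of simplices of the unit Kuhn triangulation of $\mathbb R^d$, taken modulo $2\mathbb Z^d$. Give it the uniform probability. Fix a colour $\nu_0$, which for the coloured cycle is the first colour. For $\omega\in\mathcal S$, let $\zeta(\omega)$ be the gradient on $\omega$ of $\sum_{z\equiv\nu_0}\phi_0^z$.

A simplex has at most one vertex of colour $\nu_0$. Hence $\zeta$ takes values in $\{0,\pm\mathbf e_i,\mathbf e_i-\mathbf e_l\}$, where the $\mathbf e_i$ are the coordinate vectors, and every $\pm\mathbf e_i$ occurs. Reflection in a node of colour $\nu_0$ shows that the law of $\zeta$ is symmetric.

Let $m=2N+2$ be the largest even integer with $m^4\le J$, and put
$$M=m^3,\qquad \eta=2^{-M/4}.$$
Then $\log N\ge c\log J$. We call a quantity *negligible* if it is bounded in absolute value by $J^C\eta$.

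On the product space $\mathcal S^m$, let $\mathbb E_r$ be the conditional expectation given $\omega_1,\dots,\omega_r$, and let $\Delta_r=\mathbb E_r-\mathbb E_{r-1}$. For $x\in\Omega$, let $\omega_r(x)$ be the class of the simplex containing $2^{rM}x$. For a function $U$ on $\mathcal S^m$, write
$$\widehat U(x)=U(\omega_1(x),\dots,\omega_m(x)).$$
If $U$ depends only on $\omega_1,\dots,\omega_r$, then $\widehat U$ is constant on each simplex of $\mathcal T_{rM}$.

**Lemma 4.2** *Let $1\le r\le m$.*

*(a) For every $U$, $\ |\int_\Omega\widehat U\,dx-\mathbb EU|\le Cm\eta\|U\|_\infty$.*

*(b) Let $U=\alpha\,\zeta(\omega_r)$, where $\alpha$ is a scalar function of $\omega_1,\dots,\omega_{r-1}$. There is $v\in V_{rM}^{\nu_0}$, called the lift of $U$, with $\|v\|\le\sqrt2\|\alpha\|_\infty$ and $\|\nabla v-\widehat U\|_{L^2}\le C\eta\|\alpha\|_\infty$.*

*(c) Let $U=\Delta_rU$ be vector valued, and let $j\notin[rM,rM+M/2)$. Then*
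$$\Big|\int_\Omega\widehat U\cdot\nabla v\,dx\Big|\le C\eta\|U\|_\infty\|v\|\qquad\text{for all }\nu\text{ and }v\in V_j^\nu .$$

**Proof.** For $j\ge i$, the points of $T\in\mathcal T_i$ within distance $Ch_j$ of $\partial T$ fill a fraction at most $C2^{i-j}$ of $T$.

Suppose $U=\Delta_rU$. On each simplex of $\mathcal T_{(r-1)M}$, the function $\widehat U$ agrees with a function $P$ of mean zero and period $h_{rM-1}$ in each coordinate. Only period cells that meet $\partial T$ contribute to the following integral, so
$$\Big|\int_T\widehat U\,dx\Big|\le C2^{i-rM}|T|\,\|U\|_\infty,\qquad T\in\mathcal T_i,\quad (r-1)M\le i\le rM. \tag{10}$$
For general $U$, apply (10) with $i=(r-1)M$ to each term of $U-\mathbb EU=\sum_r\Delta_rU$. This proves (a).

For (b), sum the functions $h_{rM}\,\widehat\alpha|_T\,\phi_{rM}^z$ over the nodes of colour $\nu_0$ whose support lies in a single $T\in\mathcal T_{(r-1)M}$. The gradient of the sum is bounded by $\sqrt2\|\alpha\|_\infty$. It equals $\widehat U$ outside a set of measure $C2^{-M}$.

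For (c) there are three cases.

- If $j\le rM-M/2$, use (10) with $i=\max(j,(r-1)M)$, since $\nabla v$ is constant on each $T\in\mathcal T_i$.
- If $rM-M/2<j<rM$, then $P$ has period $h_j$, and
$$\int_{\mathbb R^d}P\cdot\nabla\phi_j^z\,dx=\int_{[0,h_j]^d}P\cdot\nabla\sum_{z'\in\mathbb Z^d}\phi_j^{z'}\,dx=0 .$$
Only hat functions whose supports meet a face of $\mathcal T_{(r-1)M}$ contribute.
- If $j\ge rM+M/2$, only hat functions whose supports meet a face of $\mathcal T_{rM}$ contribute, since $\widehat U$ is piecewise constant on that mesh.

In the last two cases the contributing supports do not overlap and have total measure at most $C2^{-M/2}$. The Cauchy–Schwarz inequality completes the proof. □

Let $\Lambda\in C_c^\infty(\mathbb R^d)$ be a random function on $\mathcal S^m$, with $|D^2\Lambda|\le\varepsilon$ and $|\nabla\Lambda|\le C$. We associate with it the simple $\Psi$ that is zero on the simplices of $\mathcal T_J$ with a vertex on $\partial\Omega$ and equals $\widehat{\Lambda(\xi)}(x)$ elsewhere. These simplices have total measure at most $Ch_J$. Therefore, for $w\in V$ and a random vector $Y$,
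$$\big\|\nabla_\xi\Psi(\cdot,\nabla w)-\widehat{\nabla\Lambda(Y)}\big\|_{L^2}\le\|\nabla w-\widehat Y\|_{L^2}+C\eta. \tag{11}$$

### 4.3 A flux that oscillates along the walk

Put $\zeta_k=\zeta(\omega_{2k+1})$ and $\zeta_k'=\zeta(\omega_{2k+2})$ for $1\le k\le N$. The next lemma is the only place where $d\ge3$ is needed. Its proof is given in the appendix.

**Lemma 4.3** *Let $d\ge3$ and let $N$ be large. There is a martingale*
$$g_0=0,\qquad g_k=g_{k-1}+\alpha_k\zeta_k,\qquad |g_k|\le1,$$
*where $\alpha_k\in[0,N^{-1/2}]$ is a function of $\zeta_1,\dots,\zeta_{k-1}$. There is also a random function $\Theta\in C_c^\infty(\{|\xi|<2\})$, determined by the $\zeta_k$ and $\zeta_k'$, such that $|D^2\Theta|\le1$, $\ \mathbb E\Theta(\xi)=0$ for all $\xi$, and*
$$N^{-1/2}\sum_{k=1}^N\mathbb E\big[\zeta_k'\cdot\nabla\Theta(g_k)\big]\ge c\log N. \tag{12}$$

These properties imply $|\nabla\Theta|\le2$.

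## 5 Proof of the lower bounds

Both proofs use the same test function. For $j=(2k+2)M$, $1\le k\le N$, let $v_j$ be the lift of $N^{-1/2}\zeta_k'$. Put $v_j=0$ for all other $j$, and let $v=\sum_jv_j$. Then $\sum_j[v_j]_j^2\le2$ and $\|v\|\le C$.

### 5.1 One cycle with an arbitrary order of the nodes

Let $\Psi$ be associated with $\Lambda=\varepsilon\Theta$. For $j=(2k+1)M$, $1\le k\le N$, let $y_j$ be the lift of $\alpha_k\zeta_k$, and put $y_j=0$ otherwise. Write $\bar y_j=y_1+\dots+y_j$ and $y=\bar y_J$. Then $\sum_j[y_j]_j^2\le2$. Take $u^0=0$ for the upward cycle and $u^0=y$ for the downward cycle.

We first note that, for every $f$,
$$\sum_j\langle F'(\bar y_j)-F'(u^0),v_j\rangle\ge c\,\varepsilon\log J-C. \tag{13}$$
Indeed, the quadratic part of $F$ contributes $O(1)$ by (5), and $|\langle G'(u^0),v\rangle|\le C$ since $\nabla_\xi\Psi$ is bounded. By (11) and Lemma 4.2(a),(b), the sum $\sum_j\langle G'(\bar y_j),v_j\rangle$ differs negligibly from $\varepsilon$ times the left side of (12).

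Next we choose the load. As $f$ varies, $\varrho=-F'(u^0)$ ranges over $V'$, and $u^1-u^0$ is a continuous function of $\varrho$. Convexity, Theorem 3.2 and (3) give
$$\langle\varrho,u^1-u^0\rangle\ge d_0-d_1\ge\frac{\|\varrho\|_{V'}^2}{2L(1+C^*)} .$$
A continuous coercive map in finite dimensions is onto, by Brouwer's theorem. We can therefore fix $f$ so that $u^1=y$ in the upward case and $u^1=0$ in the downward case.

This prescribes only the end of the cycle, but the intermediate iterates must then stay close to the $\bar y_j$. Put $w_j=\pm(e_1+\dots+e_j)$, with the plus sign in the upward case. This is the iterate just after level $j$ in the upward cycle, and just before level $j$ in the downward cycle. The functions $z_j=\pm e_j-y_j\in\mathcal M_j$ have sum zero, so
$$\|w_j-\bar y_j\|^2=-\sum_{l\le j<l'}(z_l,z_{l'})_V .$$
Summing over $j$ and using (5), we get
$$\sum_j\|w_j-\bar y_j\|^2\le C\sum_{l<l'}(l'-l)2^{-(l'-l)/2}[z_l]_l[z_{l'}]_{l'}\le C(1+\mathcal E^2).$$
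Together with (7), this shows that
$$\Big|\sum_j\langle F'(\bar y_j),p_j\rangle\Big|\le C(1+\mathcal E)\qquad\text{if }p_j\in\mathcal M_j,\ \sum_j[p_j]_j^2\le2. \tag{14}$$

Take $p_j=y_j$. Since $F(\bar y_j)-F(\bar y_{j-1})=\langle F'(\bar y_j),y_j\rangle+O(\|y_j\|^2)$, we obtain from (6)
$$\tfrac14\mathcal E^2\le d_0-d_1=|F(y)-F(0)|\le C(1+\mathcal E).$$
Hence $\mathcal E\le C$ and $d_0-d_1\le C$.

Now take $p_j=v_j$ in (14). By (13), $-\langle F'(u^0),v\rangle\ge c\varepsilon\log J-C$. If $\varepsilon\log J$ exceeds a suitable constant, (3) gives $d_0\ge c(\varepsilon\log J)^2$, and (8) follows. Otherwise (8) is trivial. □

### 5.2 Several coloured cycles

We repeat the walk on a smaller scale in each cycle. Two jumps, carried by $\omega_1$ and $\omega_2$, move each copy away from the others.

Let $\theta=c_1\varepsilon\le1/10$, with $c_1$ fixed below. We may assume
$$\theta^{-(4n+4)}\le(\log J)^2, \tag{15}$$
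since (9) is trivial otherwise. In particular $n\le\log J$.

**The planned gradients.** Put
$$A=\zeta(\omega_1),\qquad B=1_{\{A\ne0\}}\zeta(\omega_2),\qquad I=1_{\{B\ne0\}},\qquad p=\mathbb P(\zeta\ne0),$$
$$a_i=\theta^{2i},\qquad b_i=\theta^{2i+1},\qquad t_i=\theta^{2i+3},\qquad\beta=\theta^{2n+4}.$$
Write $\bar a_i=\sum_{i<l\le n}a_l$, and define $\bar b_i$ and $\bar t_i$ in the same way. Starting from $X_0=0$, define for $1\le i\le n$
$$P_i=X_{i-1}+a_iA,\qquad P_i'=P_i+b_iB,\qquad X_i=P_i'+t_iIg_N .$$
The planned gradients in cycle $i$ are
$$Y_{i,0}=X_{i-1},\qquad Y_{i,1}=P_i,\qquad Y_{i,2}=P_i',\qquad Y_{i,2k+1}=Y_{i,2k+2}=P_i'+t_iIg_k\quad(1\le k\le N).$$
Each increment $Y_{i,r}-Y_{i,r-1}$ has the form required in Lemma 4.2(b).

**The integrand.** On the event $I=1$, put $Z_1=0$, $Z_{2i}=P_i$ and $Z_{2i+1}=P_i'$. Then
$$(1-\theta)\theta^l\le|Z_l-Z_{l-1}|\le2\theta^l .$$
It follows that $|Z_{l'}-Z_l|\ge\frac23\theta^{l+1}$ for $l'>l$. So the balls of radius $\theta^{l+1}/2$ about the $Z_l$ are disjoint. Let $\chi_l$ be a rescaled copy of a fixed smooth cutoff, supported in the $l$th ball and equal to one on the concentric ball of half the radius. Define
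$$\Lambda(\xi)=\sum_{i=1}^n\Big\{\chi_{2i}(\xi)\,\frac{\bar a_i}{p}A\cdot(\xi-P_i)+\chi_{2i+1}(\xi)\,(\bar b_iB+\bar t_ig_N)\cdot(\xi-P_i')+\beta t_i\,\Theta\Big(\frac{\xi-P_i'}{t_i}\Big)\Big\}.$$
On the event $I=0$, put $\Lambda=0$.

The last term is supported where $\chi_{2i+1}=1$, and its Hessian is at most $\beta/t_i\le\theta$. The linear function multiplying $\chi_l$ has slope at most $C\theta^{l+2}$. Thus $|D^2\Lambda|\le C\theta\le\varepsilon$ if $c_1$ is small, and $|\nabla\Lambda|\le C$. Moreover $\nabla\Lambda(0)=0$, and for $0\le k\le N$,
$$\nabla\Lambda(P_i)=\frac{\bar a_i}{p}IA,\qquad \nabla\Lambda(P_i'+t_iIg_k)=\bar b_iB+I\big(\bar t_ig_N+\beta\nabla\Theta(g_k)\big). \tag{16}$$
Let $\Psi$ be associated with $\Lambda$.

**The load.** Take $u^0=0$ and $\langle f,w\rangle=\int_\Omega\widehat\Gamma\cdot\nabla w\,dx$, where
$$\Gamma=X_n+\beta I\sum_{k=1}^N(\Delta_{2k+1}+\Delta_{2k+2})\big[\nabla\Theta(g_k)\big].$$
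The planned residuals $R_{i,r}=Y_{i,r}+\nabla\Lambda(Y_{i,r})-\Gamma$ are bounded by $Cm$. We claim that
$$\Delta_rR_{i,r}=0,\qquad 1\le i\le n,\quad 1\le r\le m. \tag{17}$$
For $r=1,\ 2,\ 2k+1,\ 2k+2$, the vector $\Delta_r(X_n-Y_{i,r})$ equals, respectively,
$$\bar a_iA,\qquad \bar b_iB,\qquad \bar t_iI(g_k-g_{k-1}),\qquad 0 .$$
Compare this with (16). For $r=1$ use $\mathbb E_1[IA]=pA$. For $r=2$ use $\mathbb E_2g_N=\mathbb E_2\nabla\Theta(0)=0$. For $r\ge3$, the terms containing $\Theta$ in (16) and in $\Gamma$ cancel. This proves (17).

**The algorithm follows the plan.** Put $w_{1,0}=0$ and $w_{i+1,0}=w_{i,m}$, and let $w_{i,r}-w_{i,r-1}\in V_{rM}^{\nu_0}$ be the lift of $Y_{i,r}-Y_{i,r-1}$. Then $\|\nabla w_{i,r}-\widehat Y_{i,r}\|_{L^2}$ is negligible, and
$$\sum_{i,r}\|w_{i,r}-w_{i,r-1}\|^2\le2\sum_i(a_i^2+b_i^2+t_i^2)\le C\theta^4. \tag{18}$$

Divide cycle $i$ into stages $r=0,\dots,m$. Stage $r<m$ consists of the levels $j\ge1$ with $rM\le j<(r+1)M$. Stage $m$ consists of the remaining levels. Expand $R_{i,r}$ into its mean and its martingale differences. The mean integrates to zero against gradients, the $r$th difference vanishes by (17), and Lemma 4.2(c) applies to all the others. With (11), we obtain for every level $j$ in stage $r$
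$$|\langle F'(w_{i,r}),w\rangle|\le\eta'\|w\|,\qquad w\in V_j^\nu,\qquad\eta'=J^C\eta. \tag{19}$$

A stage has at most $q=2^dJ$ colour steps. Let $\delta$ be the distance between the true and the planned iterate at its start. If $r\ge1$, the first step minimizes over $V_{rM}^{\nu_0}$. Adding $w_{i,r}-w_{i,r-1}$ to the starting point therefore changes none of the following iterates. So for every $r$ we may start the stage at a point $\tilde w$ with $\|\tilde w-w_{i,r}\|=\delta$.

Let $\tilde e_l$ be the corrections made from $\tilde w$, and let $\Sigma=\sum_l\|\tilde e_l\|$. Strong convexity and (19) give
$$\frac K{2q}\Sigma^2\le F(\tilde w)-F\Big(\tilde w+\sum_l\tilde e_l\Big)\le-\Big\langle F'(\tilde w),\sum_l\tilde e_l\Big\rangle\le(L\delta+\eta')\Sigma .$$
Thus $\Sigma\le6q(\delta+\eta')$, and the distance at the end of the stage is at most $\delta+\Sigma$. Initially $\delta=0$. By induction, the sum of the $\Sigma$ over all stages is at most
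$$(7q)^{n(m+1)}\eta'\le\exp\big(Cm(\log J)^2\big)\,2^{-m^3/4}\le\theta^2 .$$
The last inequality holds for large $J$ by (15) and $J\le Cm^4$. The true corrections differ from the $\tilde e_l$ only by the planned increments. Hence (6) and (18) give
$$d_0-d_n\le C\theta^4. \tag{20}$$

**The initial error.** Since $\nabla\Lambda(0)=0$, we have $F'(0)=-f$. Also $\Delta_{2k+2}X_n=0$, and $I$ is independent of all $\zeta_k,\zeta_k'$, with $\mathbb EI=p^2$. By Lemma 4.2, $\langle f,v\rangle$ differs negligibly from
$$N^{-1/2}\sum_k\mathbb E[\Gamma\cdot\zeta_k']=\beta p^2N^{-1/2}\sum_k\mathbb E\big[\zeta_k'\cdot\nabla\Theta(g_k)\big]\ge c\beta\log J .$$
By (15), $\beta\ge(\log J)^{-2}$, so the negligible term can be absorbed. Then (3) gives $d_0\ge c\,\theta^{4n+8}(\log J)^2$. With (20), this proves (9) and completes the proof of Theorem 3.3. □

## 6 Some consequences

Let $d\ge3$ and $0<\varepsilon\le1/2$.

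### 6.1 The worst contraction factor

Fix a direction and an order of the nodes. Let $\rho$ be the supremum of $d_1/d_0$ over all integrands satisfying (2) and all data with $d_0>0$. Theorems 3.2 and 3.3 give
$$\frac{c}{(1+\varepsilon\log J)^2}\le1-\rho\le\frac{C}{(1+\varepsilon\log J)^2}.$$
For fixed $\varepsilon$, the gap $1-\rho$ is thus of order $(\log|\log h|)^{-2}$ as $h=h_J\to0$.

For the coloured cycle, this is not an effect of the first iteration alone. Since $d_n/d_{n-1}\ge d_n/d_0$, estimate (9) gives the same order for the $n$th cycle, for every fixed $n$. It also shows that the supremum of $d_n/d_0$ over the data tends to one as $J\to\infty$.

### 6.2 The strengthened Cauchy–Schwarz constant

For $p=q=2$ in the notation of [9], Theorem 3.4 there gives $C^*=(C_1C_2/K)^2L/K$. Here $C_1$ is the stability constant and $C_2$ is the constant in the nonlinear strengthened Cauchy–Schwarz inequality. By (4), $C_1$ is bounded for the coloured decomposition. So $C_2$ is unbounded in $J$ for the integrand of Theorem 3.3.

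This functional satisfies the locality conditions (55) and (57) of [9]. The statement in [9, §5.2] that $C_2$ is independent of $J$ therefore needs further hypotheses. The decay obtained there for a single fine hat function does not survive summation over a whole colour. The final bound $C^*=O(J)$ remains true under (2), by Theorem 3.2.

**Remark 6.1** The loads and initial values in Theorem 3.3 are rough and depend on $J$. We make no claim about a fixed smooth solution, about $d=2$, or about symmetric V-cycles and W-cycles. For the coloured cycle and fixed $\varepsilon$, the worst number of cycles needed to halve the error is at least of order $\log\log J$ and at most of order $(\log J)^2$. Its exact order is not determined here.

## 7 Appendix

We prove Lemma 4.3. A *triadic cube* is a set $Q=3^l(z+[-\frac12,\frac12)^d)$ with $l\in\mathbb Z$ and $z\in\mathbb Z^d$. It has side $s_Q=3^l$ and centre $x_Q$. It is the union of $3^d$ triadic children, and $Q^\circ$ denotes the central one.

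Bumps placed on many scales would normally make the Hessian grow. The first lemma prevents this when a measure favours the centres of the cubes. We reduce the Hessian at the centre, where most of the mass is, and let it increase elsewhere.

**Lemma 7.1** *There is $\gamma\in(0,1/2)$, depending only on $d$, with the following property. Let $\mu$ be a finite measure with finite support. Let $\mathcal G$ be a finite family of triadic cubes satisfying*
$$\mu(Q\setminus Q^\circ)\le\gamma\mu(Q). \tag{21}$$
*Then there are smooth functions $\varphi_Q$ supported in $Q$, $Q\in\mathcal G$, and a subfamily $\mathcal G'\subset\mathcal G$, such that:*

1. *$|D^2\sum_{Q\in\mathcal G}\tau_Q\varphi_Q|\le1$ for all choices of $\tau_Q\in[-1,1]$;*
2. *for $Q\in\mathcal G'$, $\ \nabla\varphi_Q=\lambda_Q\mathbf e_1$ on $Q^\circ$, with a constant $\lambda_Q\ge cs_Q$;*
3. *$\sum_{Q\in\mathcal G'}\mu(Q)\ge\frac12\sum_{Q\in\mathcal G}\mu(Q)$.*

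**Proof.** Let $\chi_Q$ be a rescaled copy of a fixed smooth cutoff, supported in the interior of $Q$ and equal to one near the closure of $Q^\circ$. Let $\Pi_Q\psi$ be the first order Taylor polynomial of $\psi$ at $x_Q$, and put $\ell_Q(\xi)=s_Q\,\mathbf e_1\cdot(\xi-x_Q)$. There is $A_0\ge1$, depending only on $d$, such that
$$|D^2(\chi_Q\ell_Q)|\le A_0,\qquad |D^2(\chi_Q(\psi-\Pi_Q\psi))|\le A_0\quad\text{if }|D^2\psi|\le1\text{ on }Q .$$
Put $\kappa=1/(4A_0)$ and $\gamma=\frac14\log(1+\kappa/2)$.

We assign numbers $\sigma(Q)\in(0,1/2]$ from large cubes to small ones. Start with $\sigma=1/2$ at a size above all cubes of $\mathcal G$. If $Q\notin\mathcal G$, its children inherit $\sigma(Q)$. If $Q\in\mathcal G$, put
$$\sigma(Q^\circ)=\min\{\tfrac12,(1+\kappa/2)\sigma(Q)\},$$
and give the other children the value $\sigma(Q)/2$.

Start with $\psi=0$. Treat the cubes of $\mathcal G$ in order of decreasing size, making the replacement
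$$\psi\ \longleftarrow\ \psi+\kappa\sigma(Q)\,\chi_Q\big(\tau_Q\ell_Q-(\psi-\Pi_Q\psi)\big). \tag{22}$$
We claim that $|D^2\psi|\le1-\sigma(Q)$ on $Q$ just before the cubes of size $s_Q$ are treated. Suppose this holds for $Q\in\mathcal G$, and write $\sigma=\sigma(Q)$. After (22), the Hessian on $Q^\circ$ is at most
$$(1-\kappa\sigma)(1-\sigma)\le1-(1+\kappa/2)\sigma .$$
On the rest of $Q$ it is at most $1-\sigma+2A_0\kappa\sigma=1-\sigma/2$. The claim follows by induction.

The final $\psi$ is linear in the $\tau_Q$. Writing it as $\sum\tau_Q\varphi_Q$ defines the $\varphi_Q$ and proves property 1. The function $\varphi_Q$ arises from $\kappa\sigma(Q)\chi_Q\ell_Q$ by applying the later replacements with $\tau_{Q'}=0$. Such a replacement acts only inside $Q'$, and it fixes every function that is affine on $Q'$. Hence $\varphi_Q$ is supported in $Q$ and equals $\kappa\sigma(Q)\ell_Q$ on $Q^\circ$. Property 2 therefore holds for
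$$\mathcal G'=\{Q\in\mathcal G:\sigma(Q)>1/4\}.$$

For property 3, consider the sum of $\mu(Q)\log\frac1{2\sigma(Q)}$ over all cubes of one size. It is nonnegative and starts at zero. On passing to the children, only cubes $Q\in\mathcal G$ change it. By (21), the noncentral children add at most $\gamma\mu(Q)\log2$. The central child adds nothing positive. If $Q\notin\mathcal G'$, it subtracts $4\gamma\mu(Q^\circ)\ge2\gamma\mu(Q)$. Summing over all sizes gives
$$2\gamma\sum_{\mathcal G\setminus\mathcal G'}\mu(Q)\le\gamma\log2\sum_{\mathcal G}\mu(Q),$$
which implies property 3. □

Now put $S_k=\zeta_1+\dots+\zeta_k$ and $\mu=\sum_{k=1}^N\delta_{S_k}$. Fix an integer $T_0\ge2+2/\gamma$. Let $\mathcal G$ consist of the triadic cubes that satisfy (21) together with
$$1\le s_Q\le\sqrt N,\qquad 0<\mu(Q)\le T_0s_Q^2 .$$
Put $Z=\sum_{Q\in\mathcal G}\mu(Q)$.

**Lemma 7.2** *If $d\ge3$ and $N$ is large, then $\mathbb EZ\ge cN\log N$.*

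**Proof.** Extend the walk to infinite time. It is symmetric, irreducible on $\mathbb Z^d$ and of finite range. Its Green function is therefore comparable to $(1+|x|)^{2-d}$, see [5, Theorem 4.3.1].

Let $Q$ have side $s\ge1$. From a lattice point of $Q$, the expected number of visits to $Q$ is comparable to $s^2$. From a point at distance at least $A_1s/2$ from $Q$, it is at most $CA_1^{2-d}s^2$. By the strong Markov property, we can fix $A_1\ge2$ so that the walk from such a point hits $Q$ with probability at most $1/2$.

Let $t_Q\ge1$ be the first time at which the walk is in $Q$. If it is finite, put $y=(S_{t_Q}-x_Q)/s$. Let $\pi_y$ be the path on $[0,T_0]$ that moves linearly from $y$ to $0$ during $[0,1]$, stays at $0$ until time $T_0-1$, and then moves linearly to $A_1\mathbf e_1$. Consider the event
$$\big|(S_{t_Q+k}-x_Q)/s-\pi_y(k/s^2)\big|<\tfrac17,\qquad 0\le k\le T_0s^2 .$$
The paths $\pi_y-y$, $y\in[-\frac12,\frac12]^d$, form a compact set in the uniform norm. Cover it by finitely many balls of radius $1/14$ centred in the set. Each ball has positive probability for Brownian motion with the nondegenerate covariance of $\zeta$. By Donsker's theorem, the event has conditional probability at least $c$ for all $s\ge s_0(d)$, uniformly in $y$. Given this event, the walk afterwards never returns to $Q$ with probability at least $1/2$.

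Suppose both events occur, $t_Q\le N/2$, and $T_0s^2\le N/2$. Then
$$(T_0-2)s^2\le\mu(Q)\le T_0s^2,\qquad \mu(Q\setminus Q^\circ)\le2s^2,$$
so $Q\in\mathcal G$. The cubes of side $s$ thus contribute at least $cs^2\sum_Q\mathbb P(t_Q\le N/2)$ to $\mathbb EZ$. Counting the visits up to time $N/2$ gives
$$\lfloor N/2\rfloor\le Cs^2\sum_{s_Q=s}\mathbb P(t_Q\le N/2).$$
Each triadic size between $s_0$ and $(N/(2T_0))^{1/2}$ therefore contributes at least $cN$. □

**Proof of Lemma 4.3.** Let $\mathcal B$ be the event $\max_{k\le N}|S_k|\le R\sqrt N$. Kolmogorov's inequality gives $\mathbb P(\mathcal B^c)\le2/R^2$, and always $Z\le CN\log N$. By Lemma 7.2 we can fix $R\ge\sqrt d$, depending only on $d$, with $\mathbb E[1_{\mathcal B}Z]\ge cN\log N$.

Put $r_N=R\sqrt N+2$. Let $\alpha_k=1/r_N$ if $|S_i|\le R\sqrt N$ for all $i<k$, and $\alpha_k=0$ otherwise. Then $|g_k|\le1$, and $g_k=S_k/r_N$ on $\mathcal B$. Apply Lemma 7.1 to each realization of the walk, and define
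$$W_Q=\sum_{k=1}^N\zeta_k'\cdot\nabla\varphi_Q(S_k),\qquad \Theta(\xi)=1_{\mathcal B}\,r_N^{-2}\sum_{Q\in\mathcal G}\operatorname{sgn}(W_Q)\,\varphi_Q(r_N\xi),$$
with $\operatorname{sgn}0=0$. Then $|D^2\Theta|\le1$. Each $Q\in\mathcal G$ contains a point of the walk and has diameter at most $R\sqrt N$, so $\Theta$ is supported in $\{|\xi|<2\}$. Given the walk, each $W_Q$ has a symmetric law. Hence $\mathbb E\Theta(\xi)=0$. Moreover,
$$\sum_k\zeta_k'\cdot\nabla\Theta(g_k)=1_{\mathcal B}\,r_N^{-1}\sum_{Q\in\mathcal G}|W_Q| .$$

Let $\mathbb E'$ denote expectation over the $\zeta_k'$, and let $Q\in\mathcal G'$. By Jensen's inequality we may drop from $W_Q$ the terms with $S_k\notin Q^\circ$. Thus
$$\mathbb E'|W_Q|\ge\lambda_Q\,\mathbb E'\Big|\sum_{k:\,S_k\in Q^\circ}\zeta_k'\cdot\mathbf e_1\Big|\ge c\,s_Q\,\mu(Q^\circ)^{1/2}\ge c\,\mu(Q).$$
The second inequality follows from $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$. The third uses $\mu(Q^\circ)\ge\mu(Q)/2$ and $\mu(Q)\le T_0s_Q^2$. By property 3 of Lemma 7.1, the left side of (12) is at least
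$$c\,N^{-1/2}r_N^{-1}\,\mathbb E[1_{\mathcal B}Z]\ge c\log N .\qquad\square$$
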